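# The Cost of Tuning Peer Loss: How Many Candidates Replace the Knowledge of Noise Rates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer loss learns from noisy labels without the noise rates when there are two balanced classes. With two unbalanced classes it needs one tunable weight. We determine how far tuning can replace knowledge of the noise when there are $K$ classes. Any tuning method trains a list of candidate classifiers, and we ask how long the list must be to contain one with clean excess risk at most $\varepsilon$. For every $K\ge3$ and every fixed bound on the flip probability, the answer is
$$\exp\Big(\Theta\big(K^2\log(1+\tfrac1{K\varepsilon})\big)\Big).$$
The lower bound applies to every algorithm, even with balanced classes and unlimited noisy data. The upper bound is attained by empirical risk minimization (ERM), and does not depend on the conditioning of the noise matrix. For fixed $K$ we also find the exact exponent of $1/\varepsilon$. With balanced classes it is $K(K-2)/2$, which vanishes precisely in the binary case solved by peer loss.

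## 1 Introduction

Correcting a loss for label noise usually requires the rates at which labels are flipped. Liu and Guo (2020) showed that this requirement can sometimes be dropped. Their *peer loss* subtracts from the usual loss a second loss, evaluated on a feature and a label taken from different samples. For two balanced classes, its minimizer on the noisy distribution minimizes the clean risk over any hypothesis class. For unbalanced classes they put a weight $\alpha$ on the second term, prove that some $\alpha$ restores optimality, and propose to find it by validation. They also treat $K$ balanced classes under a special form of noise.

This suggests a general plan: design a small family of losses that contains a good member for every noise matrix, train with each, and select one. Non-identifiability results do not rule the plan out, since they concern a single output and already apply to the unbalanced binary case. We determine how small the family can be.

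Our contributions are the following.

1. We find the logarithm of the optimal number of candidates up to a constant factor, simultaneously in $K$ and $\varepsilon$ (Theorem 1). The number is exponential in $K$ already at constant accuracy. The lower bound also limits adaptive hyperparameter search (Corollary 1).
2. For fixed $K$, we show that the number is $\Theta(\varepsilon^{-d/2})$ and compute $d$ in six models (Theorem 2). A Lipschitz family needs at least $d$ hyperparameters (Corollary 2). The models with $d=0$ are exactly those where peer loss was shown to be optimal.
3. If the noise matrix is only assumed invertible, the logarithm of the number of candidates grows by a factor $\Theta(\log K)$ for $\varepsilon\ge K^{-1/2}$ (Theorem 3).

The key lemma is proved after Section 5. The remaining proofs are in the Appendix.

### 1.1 Related Work

**Learning from Noisy Labels.** Known noise rates can be removed by loss correction (Natarajan et al., 2013; Patrini et al., 2017). Trying a grid of guesses for a binary noise rate is classical (Kearns, 1998). The rates can be estimated under irreducibility or anchor-point conditions (Blanchard et al., 2016; Reeve and Kabán, 2019). The recent multi-class guarantees of de Juan et al. (2026) retain a bias when anchor points are absent. The determinant loss of Xu et al. (2019) ranks classifiers in the same way under all invertible noise, but it does not rank them by accuracy.

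**Impossibility Results.** The closest work is by Bakshi and Maity (2023). They prove that, given the class prior, the Bayes classifier is identifiable in general only for two balanced classes. In our terms, one candidate is otherwise not enough at $\varepsilon=0$. Their balanced example permutes the classes. We obtain the optimal number of candidates as a function of the accuracy, and our main lower bounds use noise matrices near the identity. Zhu et al. (2024) give minimax bounds for a single output under instance-dependent noise. We know of no earlier tight bounds on the list size.

**Lists and Convex Geometry.** Returning a list when the target is not identifiable is an idea from Balcan et al. (2008) and Charikar et al. (2017). Lemma 4 below is the known kernel construction for point sets (Agarwal et al., 2004; Chan, 2006), which rests on Dudley (1974) and Bronshteyn and Ivanov (1975). Mixed volumes were used to bound packing numbers by J. Liu (2020). The upper bound of Theorem 3 uses memoryless perturbations, in the spirit of Kalai and Vempala (2005).

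## 2 Preliminaries

Let $(X,Y)\sim\mathcal D$ with $Y\in[K]$. Probability vectors are rows, $u$ is the uniform one, $\mathbf e_j$ is the $j$th unit row, and $\mathbf 1$ is the all-ones column. Write $p$ for the law of $Y$ and $\eta(x)$ for its law given $X=x$. The classes are *balanced* if $p=u$. The clean risk is $R(f)=\mathbb P(f(X)\ne Y)$.

A hypothesis class $\mathcal F$ is a set of maps $\mathcal X\to[K]$. We assume that the family $\mathcal S=\{f^{-1}(j):f\in\mathcal F,\ j\in[K]\}$ has finite VC dimension $V$ and satisfies the usual measurability conditions. All our lower bounds use the linear classifiers $x\mapsto\arg\max_j(xW)_j$ on $\mathbb R^K$.

### 2.1 Learning with Noisy Labels

The learner sees $N$ independent copies of $(X,\tilde Y)$, where
$$\mathbb P(\tilde Y=k\mid X,Y=j)=T_{jk}$$
for an unknown invertible stochastic matrix $T$. The noisy posterior is $\eta(x)T$ and the noisy prior is $\tilde p=pT$. We call $(\mathcal D,T)$ an *instance*. It has *noise level* $\rho$ if $T_{jj}\ge1-\rho$ for all $j$.

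For a set $S$, define $v(S)\in\mathbb R^K$ by $v_k(S)=\mathbb P(X\in S,\tilde Y=k)$. Let $a_j$ be the $j$th column of $T^{-1}$. Then
$$\langle v(S),a_j\rangle=\mathbb P(X\in S,Y=j),\qquad 1-R(f)=\sum_j\langle v(f^{-1}(j)),a_j\rangle. \tag{1}$$
Hats denote empirical versions of these quantities.

### 2.2 Peer Loss

Averaged over the peer samples, the $\alpha$-weighted 0-1 peer loss charges a prediction $j$ against a noisy label $k$ the amount
$$\mathbb 1[j\ne k]-\alpha(1-\tilde p_j).$$
Plain peer loss is the case $\alpha=1$. The multi-class guarantee of Liu and Guo assumes that $T=hI+\mathbf 1\nu$, where $\nu$ is a nonnegative row and $h=1-\nu\mathbf 1>0$. We call this *peer noise*. For $K=2$ it is the usual condition that the two flip rates sum to less than one.

## 3 Tuning as a List Learning Problem

Training with $L$ values of $\alpha$ produces $L$ classifiers. Our definition keeps only this feature, so it covers all losses, models and optimizers. It also grants the learner a perfect selection step.

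**Definition 1.** A *scheme of size $L$* is a randomized algorithm that maps a noisy sample to at most $L$ classifiers $g_i$. These may be randomized and need not belong to $\mathcal F$. The scheme is *$\varepsilon$-accurate* on a set of instances if, on each of them,
$$\liminf_{N\to\infty}\ \mathbb P\Big(\min_iR(g_i)\le\inf_{f\in\mathcal F}R(f)+\varepsilon\Big)\ge\frac12 .$$
The *tuning number* $L(\varepsilon)$ of a model is the least $L$ for which such a scheme exists for every $\mathcal X$ and $\mathcal F$. Throughout, $0<\varepsilon\le1$.

All three lower bounds go through the following observation.

**Lemma 1.** *Let instances indexed by $\theta\sim\pi$ share one noisy distribution, and let $\mathcal F$ contain a Bayes classifier for each. Suppose every fixed randomized classifier has excess risk at most $\varepsilon$ with $\pi$-probability at most $\beta$. Then $L(\varepsilon)\ge1/(2\beta)$.*

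*Proof.* The list is independent of $\theta$. For every $N$, its success probability averaged over $\theta$ is therefore at most $L\beta$. Fatou's lemma gives $1/2\le L\beta$. ∎

## 4 The Tuning Number

### 4.1 Dependence on the Number of Classes

**Theorem 1.** [Optimal list size] *For every $\rho\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that, for all $K\ge3$ and $\varepsilon\le\varepsilon_0$, the instances of noise level $\rho$ satisfy*
$$cK^2\log\Big(1+\frac1{K\varepsilon}\Big)\le\log L(\varepsilon)\le CK^2\log\Big(1+\frac1{K\varepsilon}\Big).$$
*The lower bound holds even for balanced classes. More precisely:*

*(a) For $K\ge4$, $n=\lfloor K/4\rfloor$ and every integer $1\le m\le n$,*
$$L(\varepsilon)\ge\frac12\Big(\frac{\rho}{550\,m\varepsilon}\Big)^{nm/2}.$$

*(b) From the noisy sample one can construct at most*
$$\Big(1+\frac{16}{(1-\rho)K\varepsilon}\Big)^{K^2}$$
*loss functions $[K]\times[K]\to\mathbb R$ such that, with probability at least $1-\delta$, ERM over $\mathcal F$ with one of them has excess risk at most $\varepsilon$. A sample of size $O(K^4\kappa^2(V+\log(K/\delta))/\varepsilon^2)$ suffices, where $\kappa=\max_j\|a_j\|_1$.*

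We make three remarks. (1) For $\varepsilon\ge1/K$ the tuning number is $\exp(\Theta(K/\varepsilon))$. It is exponential in $K$ even if at most one percent of each class is mislabeled. (2) For $\varepsilon\gg1/K$ it is nevertheless far below $2^{K(K-1)}$, the size of a grid with two values per noise rate. (3) The conditioning $\kappa$ affects only the sample size, and the scheme does not need to know it.

**Why is the exponent $K/\varepsilon$ rather than $K^2$?** Each of the $K$ unknown columns $a_j$ has $K$ coordinates. However, the clean mass of class $j$ in any set is at most $1/(1-\rho)$ times its noisy mass, and the noisy masses add up to the mass of the set. The uncertainties about the different columns therefore share one budget. The next lemma turns this budget into a count, in an arbitrary norm.

**Lemma 2.** *Let $B$ be the unit ball of a norm on $\mathbb R^r$. Let $B_1,\dots,B_K$ be nonempty compact convex sets with $B_1+\dots+B_K\subseteq\lambda B$. For every $s>0$ there are $s$-nets $\mathcal N_j$ of $B_j$ in this norm with*
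$$\prod_j|\mathcal N_j|\le\Big(1+\frac{2\lambda}{sK}\Big)^{rK}.$$

The lower bound also constrains learners that obtain side information adaptively.

**Corollary 1.** *Fix $\rho$, and let $K\ge4$ and $\varepsilon\le\varepsilon_0$. Consider a learner with side information that outputs one classifier and is $\varepsilon$-accurate on the balanced instances of noise level $\rho$.*

*(a) If it receives $q$ bits about the instance, then $q=\Omega(K^2\log(1+1/(K\varepsilon)))$.*

*(b) If it receives the error counts of $q$ adaptively chosen classifiers on $n_v$ clean samples, then $q\log(n_v+1)$ obeys the same bound.*

*(c) If it receives the exact values of $q$ adaptively chosen entries of $T$, then $q=\Omega(\min\{K/\varepsilon,K^2\})$.*

### 4.2 Exact Exponents and the Number of Hyperparameters

Let $w(f)$ be the law of $f(X)$. Following Liu and Guo, consider the matrix
$$\Delta_{jk}(f)=\mathbb P(f(X)=j,\tilde Y=k)-w_j(f)\tilde p_k .$$
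Its rows and columns sum to zero, and the expected 0-1 peer loss is $-\operatorname{tr}\Delta(f)$. The next identity shows what else the clean risk depends on.

**Lemma 3.** *For every instance,*
$$1-R(f)-\tfrac1K=\operatorname{tr}\big(\Delta(f)T^{-1}\big)+\langle w(f)-u,\ p-u\rangle .$$
*Under peer noise the first term on the right equals $\operatorname{tr}\Delta(f)/h$.*

The first term has $(K-1)^2$ unknown coefficients in general, and one under peer noise. The second is a linear function of $0$, $1$ or $K-1$ statistics of $f$, depending on what is known about $p$. Rescaling does not change the minimizer, which removes one dimension. This count turns out to be exact.

**Theorem 2.** [Exact exponent] *Fix $K\ge2$ and a noise level $\rho\in(0,1)$. As $\varepsilon\to0$, we have $L(\varepsilon)=\Theta(\varepsilon^{-d/2})$, with $d$ as follows.*

| | Balanced | Known positive $p\ne u$ | Unknown $p$ |
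|---|---|---|---|
| Peer noise | $0$ | $1$ | $K-1$ |
| General noise | $K(K-2)$ | $(K-1)^2$ | $K^2-K-1$ |

*The upper bounds need no restriction on the noise level, and their constants depend only on $K$.*

**Corollary 2.** *In each of these models there is a noisy distribution with the following property. Let $(g_\alpha)$ be classifiers indexed by a subset of $\mathbb R^k$, such that $\alpha\mapsto g_\alpha$ is locally Lipschitz for the distance $\mathbb P(g(X)\ne g'(X))$. If the family contains a Bayes classifier for every compatible instance of the model, then $k\ge d$.*

**Example 1.** For $K=2$ both rows read $0,1,1$. The zero hyperparameters of peer loss and the single hyperparameter of its weighted version are thus minimal. For ten balanced classes under general noise, a family needs at least $80$ hyperparameters and a list needs $\Theta(\varepsilon^{-40})$ candidates. Under peer noise with an unknown prior, a scalar $\alpha$ is insufficient as soon as $K\ge3$.

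### 4.3 Arbitrary Invertible Noise

The budget argument needs a lower bound on the diagonal of $T$. Without one, the cost rises by a logarithmic factor in the exponent.

**Theorem 3.** [No bound on the noise level] *Over all instances with invertible $T$, we have $\log L(\varepsilon)=O((K/\varepsilon)\log K)$. For $K^{-1/2}\le\varepsilon\le1/32$ we also have $\log L(\varepsilon)=\Omega((K/\varepsilon)\log K)$. Both constants are absolute.*

## 5 Conclusion and Discussion

One tunable weight replaces the noise rates for two classes, but no family of losses does so cheaply for many. Choosing a good classifier takes $\Theta(K^2\log(1+1/(K\varepsilon)))$ bits that noisy data cannot supply. A method with a smaller tuning budget must assume more about the noise or about the clean distribution.

These are worst-case, information-theoretic results. We have not optimized the numerical constants, the dependence on $\rho$, or the sample sizes. The sharp order for arbitrary invertible noise, uniformly in $K$ and $\varepsilon<K^{-1/2}$, remains open.

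## Proof for Lemma 2

We use two classical facts (Schneider, 2014). First, by Minkowski's theorem on mixed volumes,
$$P(t_1,\dots,t_K)=\frac{\operatorname{vol}(B+t_1B_1+\dots+t_KB_K)}{\operatorname{vol}(B)}$$
is a polynomial on $[0,\infty)^K$ with nonnegative coefficients. Second, by the Brunn–Minkowski inequality, $t\mapsto P(t\mathbf e_j)^{1/r}$ is concave.

Put $\beta_j=\partial_jP(0)/r\ge0$. The hypothesis gives $P(t,\dots,t)\le(1+\lambda t)^r$, with equality at $t=0$. Differentiating at zero yields
$$\sum_j\beta_j\le\lambda .$$
A concave function lies below its tangent, so $P(t\mathbf e_j)\le(1+\beta_jt)^r$ for all $t\ge0$.

Let $\mathcal N_j$ be a maximal $s$-separated subset of $B_j$. It is an $s$-net. The balls of radius $s/2$ around its points have disjoint interiors and lie in $B_j+\frac s2B$. Hence
$$|\mathcal N_j|\le P\big(\tfrac2s\mathbf e_j\big)\le(1+2\beta_j/s)^r .$$
Multiply over $j$ and apply the inequality of arithmetic and geometric means. ∎

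# Appendix

## Proof for Theorem 1(a)

We hide $nm$ independent decision thresholds in the noise matrix.

**The noise.** Take $2n$ source classes $s^\pm$ and $2n$ different target classes $t^\pm$, with $s,t\in\mathbb Z_n$. Up to three classes are left over. Call $st$ an edge, and write $s\sim t$, if $t-s\in\{0,\dots,m-1\}$. This bipartite graph is $m$-regular and has $D=nm$ edges.

Let $b=\rho/(2m)$, and draw $\theta$ uniformly from $[-b,b]^D$. Let $T_0$ agree with the identity except in the source rows, where for $\sigma=\pm$ the row $s^\sigma$ is
$$(1-\rho)\mathbf e_{s^\sigma}+b\sum_{t\sim s}(\mathbf e_{t^+}+\mathbf e_{t^-}).$$
Define
$$M_\theta=\sum_{s\sim t}\theta_{st}(\mathbf e_{s^+}-\mathbf e_{s^-})^\top(\mathbf e_{t^+}-\mathbf e_{t^-}),\qquad T_\theta=T_0-M_\theta .$$
The matrix $T_\theta$ is stochastic and has noise level $\rho$. It is triangular with positive diagonal when the sources are listed first, so it is invertible. Since $M_\theta T_0=M_\theta$ and $M_\theta^2=0$,
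$$(I+M_\theta)T_\theta=T_0. \tag{2}$$

**The features.** With probability $1/4$, draw an edge $st$, a sign $\sigma$ and a number $z\in[-b,b]$ uniformly and independently, and let $X$ be
$$x=\tfrac18\mathbf e_{s^\sigma}+\tfrac1{16m}\sum_{t'\sim s}(\mathbf e_{t'^+}+\mathbf e_{t'^-})+\tfrac38(\mathbf e_{t^+}+\mathbf e_{t^-})-\tfrac{\sigma z}8(\mathbf e_{t^+}-\mathbf e_{t^-}).$$
Call these points *active*. Their mean $\bar x$ equals $1/(16n)$ on each source class, $7/(16n)$ on each target class, and zero elsewhere.

With the remaining probability let $X=x_0:=(4u-\bar x)/3$. This is a probability vector because $K\le7n$. We have $\mathbb EX=u$ and $x_0M_\theta=uM_\theta=0$.

**The clean labels.** Set $\eta_\theta(x)=x(I+M_\theta)$, so that $\eta_\theta(x_0)=x_0$. At an active point, the entries of $\eta_\theta(x)$ are:

- $\frac38+\frac1{16m}\pm\frac18(\theta_{st}-z)$ on the classes $t^{\pm\sigma}$;
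- $\frac1{16m}\pm\frac18\theta_{st'}\in[0,\frac18]$ on the classes $t'^{\pm\sigma}$, for the other neighbors $t'$ of $s$;
- $\frac18$ on $s^\sigma$, and zero elsewhere.

Since $|\theta_{st}-z|\le2b\le1$, this is a probability vector. The classes are balanced because $u(I+M_\theta)=u$. By (2), the noisy posterior is $xT_0$ for every $\theta$.

The Bayes classifier is linear. At an active point it predicts $t^\sigma$ when $z<\theta_{st}$ and $t^{-\sigma}$ when $z>\theta_{st}$. Every other prediction loses at least $|\theta_{st}-z|/4$.

**One classifier serves few instances.** Fix a randomized classifier $g$. Let $\varphi_{st}(z)$ be the probability that it predicts $t^\sigma$ at the point $(s,t,\sigma,z)$, averaged over $\sigma$. Define $c_{st}=-b+\int_{-b}^b\varphi_{st}$. Dropping the subscripts, we have $\int_{-b}^b(\mathbb 1_{z<c}-\varphi)=0$, and therefore
$$\int_{-b}^b(\theta-z)(\mathbb 1_{z<\theta}-\varphi)\,dz=\frac{(\theta-c)^2}2+\int_{-b}^b(c-z)(\mathbb 1_{z<c}-\varphi)\,dz\ge\frac{(\theta-c)^2}2 .$$
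Averaging over the active points, the excess risk of $g$ is at least
$$\frac14\cdot\frac1D\cdot\frac1{2b}\cdot\frac14\sum_{s\sim t}\frac{(\theta_{st}-c_{st})^2}2=\frac{\|\theta-c\|_2^2}{64bD}. \tag{3}$$
The vector $c$ does not depend on $\theta$. A Euclidean ball of radius $r$ in $\mathbb R^D$ has volume at most $(2\pi er^2/D)^{D/2}$. So $g$ has excess risk at most $\varepsilon$ with probability at most
$$\Big(\frac{128\pi e\,b\varepsilon}{4b^2}\Big)^{D/2}=\Big(\frac{64\pi e\,m\varepsilon}\rho\Big)^{D/2}\le\Big(\frac{550\,m\varepsilon}\rho\Big)^{D/2}.$$
Lemma 1 completes the proof. ∎

## Proof for Theorem 1(b)

**The losses.** Let $\tau=1-\rho$, and let $E\subseteq\mathbb R^K$ be the span of the finitely many vectors $\hat v(S)$, $S\in\mathcal S$. Define
$$B=\{a\in E:|\langle\hat v(S),a\rangle|\le\hat{\mathbb P}(S)+K^{-1}\ \text{ for all }S\in\mathcal S\},$$
$$B_j=\{a\in E:|\langle\hat v(S),a\rangle|\le(\hat v_j(S)+K^{-2})/\tau\ \text{ for all }S\in\mathcal S\}.$$
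These are symmetric convex bodies in $E$. Since $\sum_j\hat v_j(S)=\hat{\mathbb P}(S)$, we have $\sum_jB_j\subseteq B/\tau$.

Apply Lemma 2 with $s=\varepsilon/8$. For each tuple $(a'_1,\dots,a'_K)\in\prod_j\mathcal N_j$, use the loss $\ell(j,k)=-(a'_j)_k$. As $\dim E\le K$, the number of losses is as claimed.

**One loss is accurate.** Let $\gamma=\varepsilon/(8K^2\kappa)$. Note that $\kappa\ge1$, because $(Ta_j)_j=1$. At the stated sample size, the VC inequality and a union bound over the $K$ coordinates give
$$\sup_{S\in\mathcal S}\|\hat v(S)-v(S)\|_\infty\le\gamma$$
with probability at least $1-\delta$. Assume this event.

We have $v_j(S)\ge T_{jj}\,\mathbb P(X\in S,Y=j)$, so (1) gives $0\le\langle v(S),a_j\rangle\le v_j(S)/\tau$. Consequently
$$|\langle\hat v(S),a_j\rangle|\le\frac{\hat v_j(S)+\gamma}\tau+\gamma\kappa\le\frac{\hat v_j(S)+K^{-2}}\tau .$$
The orthogonal projection of $a_j$ onto $E$ thus lies in $B_j$. Choose $a'_j\in\mathcal N_j$ within distance $s$ of it. For any $f\in\mathcal F$, the sets $S_j=f^{-1}(j)$ partition $\mathcal X$, so
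$$\Big|\sum_j\langle\hat v(S_j),a'_j\rangle-(1-R(f))\Big|\le s\sum_j\Big(\hat{\mathbb P}(S_j)+\frac1K\Big)+K\gamma\kappa=2s+K\gamma\kappa\le\frac\varepsilon2 .$$
The first sum is minus the empirical risk of $f$ under $\ell$. Every empirical minimizer therefore has excess risk at most $\varepsilon$. ∎

## Proof for the Two-Sided Bound in Theorem 1

Concavity gives $\log(1+\lambda x)\le\lambda\log(1+x)$ for $\lambda\ge1$, and the reverse inequality for $0\le\lambda\le1$. The upper bound now follows from part (b).

For the lower bound with $K\ge4$, put $Q=\rho/(550\varepsilon)$ and choose $\varepsilon_0$ so that $Q\ge16$. Take
$$m=\min\{n,\lfloor Q/16\rfloor\}. \tag{4}$$
Then $Q/m\ge16$. Since $x/2\ge\sqrt x$ for $x\ge4$, part (a) gives $\log L\ge\frac{nm}4\log(Q/m)$.

If $m=n$, this is at least $\frac{n^2}8\log(1+Q/n)$. Otherwise $m\ge Q/32$, and it is at least $nQ/64\ge\frac{n^2}{64}\log(1+Q/n)$. In both cases $K/7\le n\le K$ gives the claim.

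For $K=3$, use the balanced case of Theorem 2, which is proved independently below. It gives $L(\varepsilon)=\Omega(\varepsilon^{-3/2})$. ∎

## Proof for Corollary 1

For (a) and (b), run the learner on every possible sequence of answers. This gives an $\varepsilon$-accurate scheme of size $2^q$ or $(n_v+1)^q$, and Theorem 1 applies.

For (c), use the instances of Theorem 1(a) with $m$ as in (4). Each entry of $T_\theta$ either is constant or determines exactly one coordinate of $\theta$. If $q\le D/2$, then conditionally on the answers, $D'\ge D/2$ coordinates remain independent and uniform. Apply (3) and the volume bound to these coordinates. The success probability is at most
$$(2m/Q)^{D'/2}\le8^{-1/2}<1/2 .$$
Hence $q>nm/2=\Omega(\min\{K^2,K/\varepsilon\})$. ∎

## Proof for Lemma 3

The joint law of $(f(X),\tilde Y)$ is the matrix $\Delta+w^\top\tilde p$. Multiplying on the right by $T^{-1}$ gives the joint law of $(f(X),Y)$. Its trace is
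$$1-R(f)=\operatorname{tr}(\Delta T^{-1})+\langle w,p\rangle,$$
and $\langle w,p\rangle=1/K+\langle w-u,p-u\rangle$. Under peer noise, $T^{-1}=(I-\mathbf 1\nu)/h$, and the last claim follows from $\Delta\mathbf 1=0$. ∎

## Proof for Theorem 2

**Upper bound.** We include a proof of the known kernel bound in the form we need.

**Lemma 4.** *Every nonempty finite set $Z\subset\mathbb R^{d+1}$ has a subset $Z'$ of size $O_d(\varepsilon^{-d/2})$ such that*
$$\max_{z\in Z'}\langle\theta,z\rangle\ge\max_{z\in Z}\langle\theta,z\rangle-\varepsilon/2\quad\text{whenever}\quad\max_{z\in Z}|\langle\theta,z\rangle|\le2 .$$

*Proof.* Work in the span of $Z$, of dimension $D\le d+1$. The case $D=0$ is trivial. By John's theorem, after a linear change of coordinates, $\operatorname{conv}(Z\cup-Z)$ lies between the centered balls of radii $D^{-1/2}$ and $1$. Every relevant $\theta$ then satisfies $\|\theta\|\le2\sqrt D$.

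Let $r^2=\varepsilon/\sqrt D$. Take an $r$-net of the sphere of radius $2$, of size $O_D(r^{-(D-1)})$, and project each of its points onto $\operatorname{conv}Z$.

Given a unit vector $\theta$, let $z\in Z$ maximize $\langle\theta,\cdot\rangle$. Choose $t\ge1$ so that $y=z+t\theta$ lies on the sphere. Let $y'$ be a net point within $r$ of $y$, with projection $z'$. Then $\langle y'-z',z-z'\rangle\le0$, so
$$t\langle\theta,z-z'\rangle\le\langle y-y',z-z'\rangle-\|z-z'\|^2\le r^2/4 .$$
For $\|\theta\|\le2\sqrt D$ the shortfall is therefore at most $\varepsilon/2$.

By Carathéodory's theorem, each $z'$ is a convex combination of at most $D+1$ points of $Z$. For any $\theta$, one of these does at least as well as $z'$. Let $Z'$ consist of all these points. ∎

Form a statistic $z(f)$ with two parts:

- The first is $\Delta(f)$ under general noise and $\operatorname{tr}\Delta(f)$ under peer noise.
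- The second is empty for balanced classes, $\langle w(f)-u,p-u\rangle$ for known $p\ne u$, and $w(f)-u$ for unknown $p$.

Both $z(f)$ and its empirical version $\hat z(f)$ lie in a fixed space of dimension $d+1$. By Lemma 3, $1-R(f)-1/K=\langle\theta,z(f)\rangle$ for some $\theta$ that depends only on the instance.

By uniform convergence, $\sup_f|\langle\theta,\hat z(f)-z(f)\rangle|\le\varepsilon/4$ with probability tending to one. On this event $|\langle\theta,\hat z(f)\rangle|\le2$ for all $f$. Apply Lemma 4 to the finite set $\{\hat z(f):f\in\mathcal F\}$, and output one classifier for each point of $Z'$. One of them has excess risk at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$.

**Lower bound.** We may assume $d\ge1$. If the prior is unknown, set $p=u$ in what follows.

Let $\mu$ be a distribution with mean $p$ and compact support in the open probability simplex. We require its density to be bounded, and to be bounded away from zero near $u$. A mixture of uniform distributions on two small balls has these properties.

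Define a linear space of matrices by
$$\mathcal A=\{M:M\mathbf 1=0\}\ \text{ for general noise},\qquad\mathcal A=\{\mathbf 1b-(b\mathbf 1)I:b\in\mathbb R^{1\times K}\}\ \text{ for peer noise}.$$
The dimensions are $K(K-1)$ and $K$, and both spaces contain $\Pi=I-\mathbf 1u$. If the prior is known, intersect $\mathcal A$ with $\{M:pM=0\}$. The dimensions become $(K-1)^2$ and $1$, and the space contains $\Pi$ exactly when $p=u$. In every case $\mathcal A$ has a $d$-dimensional subspace $\mathcal M$ that does not contain $\Pi$.

Put $T_0=(1-\rho/2)I+(\rho/2)\mathbf 1u$. For $M\in\mathcal M$ with Frobenius norm $\|M\|\le r$, define an instance by
$$X\sim\mu,\qquad\eta_M(x)=x(I+M),\qquad T_M=(I+M)^{-1}T_0 .$$
For small $r$, each $\eta_M(x)$ is a probability vector, and $T_M$ is a positive stochastic matrix of noise level $\rho$. The prior equals $p$ when it is required to. In the peer case $T_M$ is peer noise, because the matrices $hI+\mathbf 1\nu$ with $h>0$, real $\nu$ and unit row sums form a group. All these instances have noisy posterior $xT_0$ and a linear Bayes classifier.

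Write $\mathcal E_M(g)$ for the excess risk of $g$ in instance $M$.

**Lemma 5.** *For small enough $r$ there is $c>0$ such that, for all randomized classifiers $g$ and all $M,M'\in\mathcal M$ of norm at most $r$,*
$$\mathcal E_M(g)+\mathcal E_{M'}(g)\ge c\|M-M'\|^2 .$$

*Proof.* For $i<j$ let $y_{ij}=\mathbf e_i-\mathbf e_j$. Choose nonempty relatively open sets $U_{ij}\subset\{x:x\mathbf 1=1,\ x_i=x_j\}$ and a number $t_0>0$ so that, on each tube
$$\{x+ty_{ij}:x\in U_{ij},\ |t|\le t_0\},$$
the density of $\mu$ is bounded away from zero, and coordinates $i$ and $j$ exceed all others by a fixed margin. For $K=2$, the set $U_{12}$ is the point $u$ with counting measure.

We first show that
$$H\mapsto\sum_{i<j}\int_{U_{ij}}(xHy_{ij}^\top)^2\,dx \tag{5}$$
is positive definite on $\mathcal M$. The set $U_{ij}$ spans $y_{ij}^\perp$. So if (5) vanishes, every $y_{ij}^\top$ is an eigenvector of $H$. The identities $y_{ij}+y_{jk}=y_{ik}$ force the eigenvalues to coincide. Since $H\mathbf 1=0$, the matrix $H$ is a multiple of $\Pi$, and hence $H=0$.

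Now put $H=M-M'$. Some pair $i<j$ contributes at least $c_1\|H\|^2$ to (5), where $c_1>0$ does not depend on $r$. Fix this pair, write $y=y_{ij}$, and let $x\in U_{ij}$.

For small $r$, classes $i$ and $j$ are the two most likely throughout the tube, in every instance. The difference of their probabilities at $x+ty$ is
$$\psi_M(t)=2t+(x+ty)My^\top .$$
This function has slope in $[1,3]$ and a root $t_M=O(r)$ inside $(-t_0,t_0)$.

For $t$ between $t_M$ and $t_{M'}$, the two instances have different Bayes labels. Any prediction there loses at least $\min\{|t-t_M|,|t-t_{M'}|\}$ in one of them. The integral of this quantity over $t$ is $(t_M-t_{M'})^2/4$. Moreover,
$$3|t_M-t_{M'}|\ge|\psi_{M'}(t_M)|=|(x+t_My)Hy^\top|\ge|xHy^\top|-O(r)\|H\| .$$
Taking $L^2(U_{ij})$ norms gives $3\|t_M-t_{M'}\|_{L^2}\ge(\sqrt{c_1}-O(r))\|H\|$. For small $r$, integrating the loss over the tube proves the lemma. ∎

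By Lemma 5, the set $\{M:\mathcal E_M(g)\le\varepsilon\}$ has diameter at most $\sqrt{2\varepsilon/c}$. Its probability under the uniform distribution on the $r$-ball of $\mathcal M$ is $O(\varepsilon^{d/2})$. Lemma 1 completes the proof of Theorem 2. ∎

## Proof for Corollary 2

Use the instances above, and let $f,f'$ be Bayes classifiers for $M,M'$. At any point, $f$ loses at most $2\|\eta_M(x)-\eta_{M'}(x)\|_\infty\le2\|M-M'\|$ in instance $M'$, and it loses nothing where $f=f'$. Lemma 5 gives
$$c\|M-M'\|^2\le\mathcal E_{M'}(f)\le2\|M-M'\|\,\mu(f\ne f').$$
Consider those $\alpha$ for which $g_\alpha$ is Bayes for some $M$. By this inequality, $M$ is a well-defined and locally Lipschitz function of $\alpha$. Its image is a $d$-dimensional ball. Locally Lipschitz maps do not increase Hausdorff dimension, so $k\ge d$. ∎

The minimizers $\arg\max_j\{(xT_0)_j-\alpha\tilde p_j\}$ of the $\alpha$-weighted peer loss satisfy the Lipschitz hypothesis here, because $\mu$ has a bounded density.

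## Proof for Theorem 3

**Upper bound.** We first reduce to a finite feature space. Run the scheme of Theorem 2 for general noise and unknown prior at accuracy $\varepsilon/4$. It returns at most $L_0=L_0(K,\varepsilon)$ classifiers from $\mathcal F$, which partition $\mathcal X$ into at most $J=K^{L_0}$ cells. Each cell is an intersection of at most $L_0$ members of $\mathcal S$. Such intersections form a VC class, so $\hat v(S)-v(S)\to0$ uniformly over the cells, in probability.

Keep the cells with $\hat{\mathbb P}(S)\ge\varepsilon/(4J)$. Below, $S$ ranges over the kept cells. Let $E$ be the span of their vectors $\hat v(S)$, and define
$$\Gamma=\{a\in E:\langle\hat v(S),a\rangle\ge0\text{ for all }S\},\qquad\Lambda(a)=\sum_S\langle\hat v(S),a\rangle .$$
The cone $\Gamma$ has nonempty interior in $E$, and $\Lambda$ is positive on $\Gamma\setminus\{0\}$.

Let $b_j$ be the projection of $a_j+\mathbf 1/K$ onto $E$. By (1) and the lower bound on the masses of the kept cells, all $b_j$ lie in $\Gamma$ with probability tending to one. Assume this event. Since $\sum_ja_j=\mathbf 1$, we have $\sum_j\Lambda(b_j)\le2$.

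Put $s=\varepsilon/(16K\log(2K))$. Draw $G_1,\dots,G_K$ independently from the density proportional to $e^{-\Lambda(a)/s}$ on $\Gamma$. Let $g$ predict $\arg\max_j\langle\hat v(S),G_j\rangle$ on each kept cell, and an arbitrary label elsewhere.

By translation, the event that $H_j:=G_j-b_j\in\Gamma$ for all $j$ has probability
$$e^{-\sum_j\Lambda(b_j)/s}\ge e^{-2/s}.$$
Conditionally on this event, the $H_j$ are independent and have the original law of the $G_j$. Also,
$$\sum_S\Big(\max_j\langle\hat v(S),a_j\rangle-\langle\hat v(S),a_{g(S)}\rangle\Big)\le\sum_S\max_j\langle\hat v(S),H_j\rangle . \tag{6}$$

Each $\xi=\langle\hat v(S),H_j\rangle$ is nonnegative, and it has a log-concave density because it is a linear image of a log-concave vector. Such variables satisfy $\mathbb E\xi^k\le k!\,(\mathbb E\xi)^k$ for all integers $k\ge1$ (Barlow et al., 1963). Thus $\mathbb Ee^{\xi/(2\mathbb E\xi)}\le2$, and by Jensen's inequality the maximum of $K$ copies has mean at most $2\log(2K)\,\mathbb E\xi$.

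The variable $\Lambda(H_j)$ has a Gamma law with mean $s\dim E\le sK$. The right side of (6) therefore has conditional mean at most $\varepsilon/8$. It is at most $\varepsilon/4$ with conditional probability at least $1/2$.

Output $\lceil4e^{2/s}\rceil$ independent draws of $g$. With probability at least $1-e^{-2}-o(1)$, the initial list succeeds and some draw makes the left side of (6) at most $\varepsilon/4$. The initial classifiers are constant on cells, and the discarded cells have mass at most $\varepsilon/4+o(1)$. By (1), this draw has excess risk at most $3\varepsilon/4+o(1)$. Finally, $2/s=32K\log(2K)/\varepsilon$.

**Lower bound.** Let $m$ be the largest even integer with $m\le1/(16\varepsilon)$. The assumptions give $K\ge1024$ and $2\le m\le\sqrt K/16$. Fix a simple $m$-regular graph on $[K]$, for example a circulant graph. It has $D=Km/2$ edges.

Call two edges *close* if they share an endpoint or are joined by an edge. Color the edges one at a time with colors from $[K]$. Choose each color uniformly among those not yet used on a close edge. At least $K-2m^2\ge K/2$ colors are always available.

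Given the coloring $\chi$, let $W$ be the stochastic matrix whose row $i$ is the uniform distribution on the colors of the edges at $i$. Let $X=(\mathbf e_i+\mathbf e_j)/2$ for a uniformly random edge $ij$. The edges that meet $i$ or $j$ are pairwise close. Hence $XW$ puts mass $1/m$ on $\chi(ij)$, and at most $1/(2m)$ on any other class.

There are finitely many colorings. We can therefore choose one small $\lambda>0$ such that every $W'=(1-\lambda)W+\lambda I$ is invertible and retains a gap of at least $1/(4m)$. We can then choose one small $\gamma>0$ such that every
$$T=W'^{-1}\big((1-\gamma)\mathbf 1u+\gamma I\big)=(1-\gamma)\mathbf 1u+\gamma W'^{-1}$$
is stochastic. Each such $T$ is invertible. With $\eta(x)=xW'$, the noisy posterior is $(1-\gamma)u+\gamma x$, which does not depend on $\chi$.

Fix a randomized classifier $g$. If its excess risk is at most $\varepsilon\le1/(16m)$, it disagrees with $\chi$ with probability at most $1/4$. By Markov's inequality, $\chi$ then equals the most likely prediction of $g$ on at least half of the edges. A union bound over sets of edges shows that this has probability at most
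$$2^D(2/K)^{D/2}=(8/K)^{D/2}$$
over the coloring. Lemma 1 gives $L(\varepsilon)\ge\frac12(K/8)^{Km/4}$. Since $m\ge1/(32\varepsilon)$, the claim follows. ∎
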